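\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\newcommand{\tri}{\dot{\Delta}}
\newcommand{\dtri}{\dot{\nabla}}
\newcommand{\ddia}{\dot{\Diamond}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\cl}{\overline}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\Kfour}{\mathbf{K4}^{\tri}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Strong contingency in Euclidean and metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

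\begin{document}
\maketitle

\begin{abstract}
Fan's notion of strong contingency has a natural spatial reading: a formula is strongly contingent at a point if its truth value has no limit there. We study the resulting logics of metrizable spaces without isolated points. We give explicit infinite axiomatizations for the real line and for all such spaces without local cut points, including $\R^n$ for $n\geq 2$. We then show that finitely many axioms, or even finitely many variables, do not suffice. This holds for every such space with a finite bound on the number of pieces into which a point cuts it locally, and for every locally finite polyhedron without isolated points. If the space is homogeneous and locally compact, its logic is finitely axiomatizable exactly when it is zero-dimensional. In contrast, the logics of necessity, of contingency and of weak necessity of each $\R^n$ are known to be finitely axiomatizable.
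\end{abstract}

\section{Introduction}

Modal operators have long been read spatially. When the worlds are the points of a topological space, a formula is necessary ($\Box$) at a point if it is true throughout some neighbourhood. McKinsey and Tarski~\cite{MT} proved that $\mathbf{S4}$ is then the logic of every separable metrizable space without isolated points. Two variations on this reading are well understood.

The first replaces necessity by contingency ($\nabla$) or non-contingency ($\Delta$), see~\cite{MR,Hum,Kuhn,FWD}. Spatially, $\nabla$ is the boundary operator~\cite{Stein}. Since $\Box\phi$ is equivalent to $\phi\land\Delta\phi$, one obtains a notational variant of $\mathbf{S4}$.

The second leaves out the point of evaluation. A formula is weakly necessary ($\boxdot$) at a point if it is true at all other points of some neighbourhood. The dual is Cantor's derived set operator. The logic now depends on the space, but for the familiar spaces it remains finitely axiomatizable. It is $\mathbf{KD4}$ for the rationals, $\mathbf{KD4G}_2$ for the line, and $\mathbf{KD4G}_1$ for $\R^n$ with $n\geq2$, see~\cite{Sheh,LB,KS,GH}.

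Recently Fan~\cite{Fan} combined the two variations in Kripke semantics. This gives the operators of strong contingency and weak non-contingency, which we write $\dtri$ and $\tri$. He axiomatized their logic over several classes of frames by a reduction to contingency logic. On reflexive transitive frames, his semantics is an instance of the following spatial one:
\begin{center}
$\tri\phi$ is true at $x$ iff the truth value of $\phi$ at $y$ has a limit as $y\to x$.
\end{center}
So $\Delta$ expresses continuity, and $\tri$ the existence of a limit. We ask what becomes of the theorem of McKinsey and Tarski for this operator.

Let $X$ be a nonempty metrizable space without isolated points. Say that a point \emph{has $m$ sides} if one of its punctured neighbourhoods can be partitioned into $m$ open sets that all accumulate at the point. We prove the following.
\begin{itemize}
\item An explicit infinite system $\mathbf{E}_1$ is sound and complete for $X$ if no point has two sides. A similar system $\mathbf{E}_2$ is sound and complete for $\R$ (Thm.~\ref{thm.complete}).
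\item If the logic of $X$ can be axiomatized with finitely many variables, then for every $m$ some points have $m$ sides, and all finitely iterated derived sets of the set of these points are nonempty (Thm.~\ref{thm.main}). Additional inference rules make no difference, provided that they preserve truth in each model on $X$. In particular, the logic is not finitely axiomatizable when $X$ is a manifold or a locally finite polyhedron.
\item If $X$ is homogeneous and locally compact, then its logic is finitely axiomatizable iff $X$ is zero-dimensional (Thm.~\ref{thm.dichotomy}).
\end{itemize}
Of the fifteen modal languages generated by $\Box$, $\Delta$, $\boxdot$ and $\tri$, that of strong contingency is thus the only one in which the logic of $\R^n$ is not finitely axiomatizable.

The reason is that $\tri$ says that a limit exists without saying what it is. The geometry of the space constrains these hidden limits, and the constraints have visible effects of unbounded complexity. For example, colour a punctured disc with finitely many colours, so that the points where the colour has no limit form a closed discrete set. The complement of this set is connected, so the limit is the same everywhere on it. Hence a single colour accumulates at \emph{all} the exceptional points, however many kinds of them there are.

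Spatial logics without a finite axiomatization are known for operators that look at distant points, such as `elsewhere'~\cite{Kud} and `far away'~\cite{Agnew}. Our operator is local, and is definable in a finitely axiomatizable logic. We use the familiar strategy of finding frames whose defect cannot be detected with few variables (see e.g.~\cite{HKKM}). As the space is arbitrary, we cannot name one such frame in advance. Instead we use a sequence of frames to force more and more ramification into the space.

Section~\ref{sec.syntax} fixes the setting, and Section~\ref{sec.expr} compares the four operators. Section~\ref{sec.known} recalls the completeness theorems that we use, and Section~\ref{sec.ax} gives the new axiomatizations. Section~\ref{sec.charts} develops the topological constructions for the results on finite axiomatizability in Section~\ref{sec.finite}. Section~\ref{sec.conclusion} lists some open questions.

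\section{Syntax and Semantics}\label{sec.syntax}

Throughout, $X$ is a nonempty metrizable space that is \emph{crowded}, that is, has no isolated points. We fix a metric on it. For $A\subseteq X$, we write $\cl{A}$ for the closure and $dA$ for the set of limit points of $A$. Neighbourhoods are open. A \emph{punctured neighbourhood} of $x$ is a set $V\setminus\{x\}$, where $V$ is a neighbourhood of $x$. It is open and nonempty.

\begin{definition}
Formulas are built from the variables $p_1,p_2,\dots$ by the Boolean connectives and the operators $\Box,\Delta,\boxdot,\tri$. The language with $\tri$ as its only operator is $\Lan(\tri)$, and likewise for the others. A model on $X$ is given by a valuation $\nu$, which assigns a subset of $X$ to each variable. The modal clauses are as follows.
\[
\begin{array}{|lll|}
\hline
x\vDash\Box\phi&\iff&\phi\text{ is true on some neighbourhood of }x\\
x\vDash\Delta\phi&\iff&\phi\text{ is constant on some neighbourhood of }x\\
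x\vDash\boxdot\phi&\iff&\phi\text{ is true on some punctured neighbourhood of }x\\
x\vDash\tri\phi&\iff&\phi\text{ is constant on some punctured neighbourhood of }x\\
\hline
\end{array}
\]
We abbreviate $\neg\tri\phi$ by $\dtri\phi$, and $\neg{\boxdot}\neg\phi$ by $\ddia\phi$. The set of $\Lan(\tri)$-formulas true at all points of all models on $X$ is $\Log(X)$.
\end{definition}

These clauses make sense in any topological space. For a reflexive transitive frame, with the upward closed sets as open sets, they are the clauses of~\cite{Fan}.

We use Kripke frames $\langle W,R\rangle$ only as a tool, and there we let loops count. We write $w\Vdash\boxdot\phi$ if $\phi$ is true on $R(w)$, and $w\Vdash\tri\phi$ if $\phi$ is constant on $R(w)$. In the terms of~\cite{Fan}, we evaluate the $\Delta$-translation of a formula. A point \emph{sees} its successors, and a \emph{leaf} is a point without successors.

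\begin{definition}
A \emph{weak $m$-split} at $x\in X$ is a sequence $V_1,\dots,V_m,D$ of pairwise disjoint sets such that
\begin{itemize}
\item their union is a punctured neighbourhood of $x$;
\item each $V_i$ is open and has $x$ as a limit point;
\item $D$ has no limit point in this punctured neighbourhood.
\end{itemize}
If $D=\emptyset$, it is an \emph{$m$-split}, and we say that $x$ \emph{has $m$ sides}. The set of points that have $m$ sides is $P_m$. The members of $P_2$ are the \emph{local cut points}.
\end{definition}

Clearly $X=P_1\supseteq P_2\supseteq\cdots$. We have $P_3=\emptyset$ in $\R$, and $P_2=\emptyset$ in $\R^n$ for $n\geq2$.

\begin{definition}\label{def.calculus}
A rule $\phi_1,\dots,\phi_n/\psi$ in $\Lan(\tri)$ is \emph{sound on $X$} if $\psi$ is true everywhere in each model on $X$ in which all $\phi_i$ are true everywhere. Axioms are rules with $n=0$. A \emph{calculus} for $X$ is a set of rules, sound on $X$, whose substitution instances derive every member of $\Log(X)$. We call $\Log(X)$ \emph{finitely axiomatizable} if it has a finite calculus, and \emph{$k$-axiomatizable} if it has a calculus written in the variables $p_1,\dots,p_k$, where $k\geq1$.
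\end{definition}

The rules of the systems in~\cite{Fan} are sound on every space. So this notion covers all finite axiomatic extensions of those systems.

\section{Expressivity}\label{sec.expr}

The operator $\boxdot$ defines the other three, and $\Box$ and $\Delta$ define each other. The position of $\tri$ is as follows.

\begin{proposition}\label{prop.expr}
None of $\Box,\Delta,\boxdot$ is definable in $\Lan(\tri)$ over $X$. However, $\boxdot\phi\lra(\tri\phi\land(\phi\lra\Delta\phi))$ is valid on $X$.
\end{proposition}

\begin{proof}
Fix $x$. Compare the models with $\nu(p_1)=X$ and with $\nu(p_1)=\{x\}$, all other variables being false. By induction, all formulas $\tri\psi$ of $\Lan(\tri)$ are true everywhere in both models. So $x$ satisfies the same $\Lan(\tri)$-formulas in both. But $\Box p_1$, $\Delta p_1$ and $\boxdot p_1$ hold at $x$ only in the first.

If the truth value of $\phi$ has a limit at $x$, then $\Delta\phi$ says that this limit is the value at $x$. The stated equivalence follows.
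\end{proof}

We shall use the following variant of the almost-definability schemas in~\cite{FWD,Fan}. Fix $k\geq1$. A \emph{colour} is a conjunction $\pm p_1\land\dots\land\pm p_k$ of literals. With $\alpha$ ranging over colours, put
\[
\lambda=\bigwedge_{i\leq k}\tri p_i,\qquad
\bd\phi=\neg\lambda\land\bigvee_\alpha\dtri(\alpha\land\phi),\qquad
\bb\phi=\neg\bd\neg\phi .
\]

\begin{proposition}\label{prop.diamond}
The formula $\bd\phi\lra(\neg\lambda\land\ddia\phi)$ is valid on $X$ and on all Kripke frames.
\end{proposition}

\begin{proof}
If $\lambda$ is false at a point, then $\ddia\beta$ holds there for at least two colours $\beta$. So $\ddia\neg(\alpha\land\phi)$ holds for every $\alpha$, and $\dtri(\alpha\land\phi)$ is equivalent to $\ddia(\alpha\land\phi)$.
\end{proof}

\section{Axiomatizations of $\Lan(\Delta)$ and $\Lan(\boxdot)$}\label{sec.known}

We recall two known results. The first concerns the contingency logic of transitive frames, which we write with $\tri$ in place of $\Delta$.

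\begin{definition}
The system $\Kfour$ has as axioms all tautologies and all instances of
\[
\begin{array}{ll}
\tri(\chi\to\phi)\land\tri(\neg\chi\to\phi)\to\tri\phi,\qquad&\tri\phi\lra\tri\neg\phi,\\
\tri\phi\to\tri(\phi\to\psi)\lor\tri(\neg\phi\to\chi),&\tri\phi\to\tri(\tri\phi\lor\psi).
\end{array}
\]
Its rules are modus ponens, $\phi/\tri\phi$, and $\phi\lra\psi/\tri\phi\lra\tri\psi$. A set is \emph{consistent} if no negation of a finite conjunction of its members is a theorem.
\end{definition}

\begin{theorem}[\cite{Kuhn,FWD}]\label{thm.kuhn}
Every $\Kfour$-consistent set is satisfiable, under $\Vdash$, in a transitive frame.
\end{theorem}

A frame is \emph{locally $m$-connected} if no $R(w)$ is the union of $m+1$ pairwise disjoint nonempty sets closed under $R$. Serial transitive frames validate $\mathbf{KD4}$, and the locally $m$-connected ones validate $\mathbf{KD4G}_m$. The completeness theorems for these logics therefore give the following.

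\begin{theorem}[\cite{Sheh,LB,KS,GH}]\label{thm.derived}
Let $\phi\in\Lan(\boxdot)$ be satisfiable, under $\Vdash$, in a serial transitive frame $F$.
\begin{itemize}
\item[(1)] If $F$ is locally $1$-connected, $\phi$ is satisfiable in every nonempty crowded metrizable space.
\item[(2)] If $F$ is locally $2$-connected, $\phi$ is satisfiable in $\R$.
\item[(3)] In any case, $\phi$ is satisfiable in every nonempty crowded metrizable space that is separable and zero-dimensional.
\end{itemize}
\end{theorem}

\section{Axiomatizations of $\Lan(\tri)$}\label{sec.ax}

The zero-dimensional case reduces directly to these results.

\begin{proposition}\label{prop.zero}
$\Kfour$ is sound for $X$. It is complete for $X$ if $X$ has a nonempty open subspace that is separable and zero-dimensional.
\end{proposition}

\begin{proof}
If $\phi$ is constant on a punctured neighbourhood, then $\tri\phi$ is true throughout this open set. So the last axiom is valid. The other axioms and the rules are immediate from the semantics.

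A consistent formula has a transitive model by Thm.~\ref{thm.kuhn}. Adding a loop to each leaf makes the model serial, and preserves transitivity and truth. Rewrite $\tri\psi$ as $\boxdot\psi\lor\boxdot\neg\psi$ and apply Thm.~\ref{thm.derived}(3) to the subspace. A formula satisfiable in an open subspace is satisfiable in $X$.
\end{proof}

For Euclidean spaces we need axioms that keep track of the hidden limits. The idea is that a dense open part of any model consists of regions in which a fixed set of colours is evenly mixed. The language cannot tell which of these regions touch a given point. It can tell, to any finite depth, whether a proposed answer is coherent.

Fix $m,k\geq1$. A \emph{texture} is a nonempty set $t$ of colours. (Textures correspond to the finitely many maximal clusters of a finitely generated transitive canonical model, cf.~\cite{Sheh}.) Put
\[
\sigma_t=\bigvee t\land\bigwedge_{\alpha\in t}\bd\alpha,\qquad
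\tau_t=\begin{cases}\alpha\land\lambda&\text{if }t=\{\alpha\},\\ \sigma_t\land\bb\sigma_t&\text{if }|t|\geq2.\end{cases}
\]
Let $O$ and $Q$ range over nonempty sets of textures. Let $\epsilon_O$ be $\lambda$ if $O$ has the form $\{\{\alpha\}\}$, and $\bot$ otherwise. Let $\Pi(O)$ be the set of partitions of $O$ into $m+1$ nonempty parts. A set $Q\subseteq O$ \emph{crosses} such a partition if it meets at least two parts. Define $\chi^0_O=\top$ and
\[
\chi^{n+1}_O=\epsilon_O\lor\Bigl(\bigwedge_{t\in O}\bd\tau_t\ \land\ \bb\bigvee_{Q\subseteq O}\chi^n_Q\ \land\bigwedge_{\pi\in\Pi(O)}\bd\bigvee_{\substack{Q\subseteq O\\ Q\text{ crosses }\pi}}\chi^n_Q\Bigr).
\]

\begin{definition}
The system $\mathbf{E}_m$ extends $\Kfour$ with all substitution instances of the formulas $A_{k,n}=\bigvee_O\chi^n_O$, for $k\geq1$ and $n\geq0$.
\end{definition}

\begin{proposition}\label{prop.sound}
If $P_{m+1}=\emptyset$, then $\mathbf{E}_m$ is sound for $X$.
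\end{proposition}

\begin{proof}
Fix $k$ and a model on $X$. Let $G_t$ be the union of all open sets $U$ such that exactly the colours in $t$ occur in each nonempty open subset of $U$. The sets $G_t$ are open and pairwise disjoint, and $\tau_t$ is true on $G_t$. Their union is dense: inside any nonempty open set, take a nonempty open subset with as few colours as possible.

Put $O(x)=\{t\mid x\in\cl{G_t}\}$. There are finitely many textures, so $O(x)\neq\emptyset$, and $O(y)\subseteq O(x)$ for all $y$ near $x$. Also $O(y)=\{t\}$ for $y\in G_t$. We show by induction on $n$ that $x\vDash\chi^n_{O(x)}$ for all $x$. The case $n=0$ is trivial. Consider $\chi^{n+1}_{O(x)}$.

If $x\vDash\lambda$, some punctured neighbourhood of $x$ has a single colour $\alpha$. Then $O(x)=\{\{\alpha\}\}$ and $x\vDash\epsilon_{O(x)}$.

Otherwise $\bd$ agrees with $\ddia$ at $x$, and we check the three conjuncts. The first holds because $\cl{G_t}=dG_t$. The second holds by the induction hypothesis. Suppose that the third fails for a partition $\pi=\{O_0,\dots,O_m\}$. By the induction hypothesis, there is a punctured neighbourhood $U$ of $x$ on which $O(y)$ is always included in some $O_i$. The sets $\{y\in U\mid O(y)\subseteq O_i\}$ are open and partition $U$. The $i$th includes $U\cap G_t$ for $t\in O_i$, so it accumulates at $x$. Thus $x\in P_{m+1}$, a contradiction.
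\end{proof}

\begin{lemma}\label{lem.model}
Every $\mathbf{E}_m$-consistent formula is satisfiable, under $\Vdash$, in a serial, transitive, locally $m$-connected frame.
\end{lemma}

\begin{proof}
Let $\phi$ be consistent, with variables among $p_1,\dots,p_k$. We consider only formulas in these variables. From $A_{k,n}$ we derive $\tri\neg(\alpha\land\neg A_{k,n})$ for each $\alpha$, and hence $\bb A_{k,n}$. So by Thm.~\ref{thm.kuhn}, some point $w_0$ of a transitive model satisfies $\phi$, all $A_{k,n}$ and all $\bb A_{k,n}$.

If $w\Vdash\lambda$, then by transitivity and induction every formula is constant on $R(w)$. We may therefore delete all arrows leaving such points, which preserves truth and transitivity. Now $\lambda$ holds exactly at the leaves, and $\bd$ is the ordinary diamond. Pass to the submodel generated by $w_0$, and then to an $\omega$-saturated elementary extension $\langle W,R,\nu\rangle$. All $A_{k,n}$ are true everywhere in it.

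Call $(w,O)$ \emph{good} if $w\Vdash\chi^n_O$ for all $n$. By induction, $\chi^{n+1}_O$ implies $\chi^n_O$. As there are finitely many $O$, every $w$ belongs to a good pair. Let $(w,O)$ be good. If $w$ is a leaf, then $O$ has the form $\{\{\alpha\}\}$. Otherwise:
\begin{itemize}
\item[(a)] for each $t\in O$, the point $w$ sees a point satisfying $\tau_t$;
\item[(b)] each $u\in R(w)$ belongs to a good pair $(u,Q)$ with $Q\subseteq O$;
\item[(c)] for each $\pi\in\Pi(O)$, there is a good pair $(u,Q)$ such that $wRu$ and $Q\subseteq O$ crosses $\pi$.
\end{itemize}
In (b) and (c), a single $Q$ works for infinitely many $n$, and hence for all $n$. In (c), saturation then gives a single $u$.

Define a new model. Its points are the good pairs $(w,O)$, coloured like $w$, and for each texture $t$ a cluster $C_t=\{\alpha_t\mid\alpha\in t\}$, where $\alpha_t$ has colour $\alpha$. Each point of $C_t$ sees exactly $C_t$. A pair $(w,O)$ sees the clusters $C_t$ with $t\in O$, and the good pairs $(u,Q)$ with $wRu$ and $Q\subseteq O$. This frame is serial and transitive.

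Suppose that the successors of $(w,O)$ are partitioned into $m+1$ nonempty sets closed under the relation. Each set includes a cluster, so we obtain some $\pi\in\Pi(O)$. Then $|O|\geq2$, so $w$ is not a leaf. The pair given by (c) sees clusters in two of the sets, which is impossible. The successors of $\alpha_t$ form a single cluster. So the frame is locally $m$-connected.

Finally, link $(w,O)$ to $w$, and link $\alpha_t$ to every $w\in W$ satisfying $\alpha\land\tau_t$. Linked points have the same colour. Let $a$ be linked to $w$. If $w$ is a leaf, then $a$ has exactly one successor. If not, every successor of either point is linked to a successor of the other. This follows from (a), (b) and one observation: for $|t|\geq2$, the successors of a $\tau_t$-point are $\tau_t$-points, and their colours are exactly those in $t$. By induction, linked points satisfy the same $\Lan(\tri)$-formulas. So $\phi$ is satisfied in the new model.
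\end{proof}

\begin{theorem}\label{thm.complete}\
\begin{itemize}
\item[(1)] $\mathbf{E}_1$ is sound and complete for every nonempty crowded metrizable space without local cut points, and in particular for $\R^n$ with $n\geq2$.
\item[(2)] $\mathbf{E}_2$ is sound and complete for $\R$.
\end{itemize}
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. For completeness, apply Lemma~\ref{lem.model}, rewrite $\tri$ in terms of $\boxdot$, and use Thm.~\ref{thm.derived}(1) and (2).
\end{proof}

\section{Charts}\label{sec.charts}

To study finite axiomatizability, we need maps from $X$ to finite frames that preserve $\Lan(\tri)$. They are to the derivative morphisms of~\cite{Sheh,GH} as the bisimulations of~\cite{Fan} are to those for $\boxdot$.

\begin{definition}
A \emph{pattern} is a finite transitive frame in which no point has exactly one successor. Let $f$ map an open set $U\subseteq X$ into a pattern $F$. For $y\in U$ put $C_f(y)=\{w\mid y\in d f^{-1}(w)\}$. We call $f$ a \emph{chart} if, for all $y\in U$,
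\begin{itemize}
\item $C_f(y)$ is a singleton when $f(y)$ is a leaf;
\item $C_f(y)=R(f(y))$ otherwise.
\end{itemize}
\end{definition}

Since $F$ is finite, $C_f(y)$ is nonempty, and
\[
f(y')\in C_f(y)\text{ and }C_f(y')\subseteq C_f(y)\text{ for all }y'\neq y\text{ near }y.\tag{$\ast$}
\]
It follows that if $f$ is a chart and $f(y)$ is a leaf, then the sole member of $C_f(y)$ is also a leaf. It need not be $f(y)$.

\begin{proposition}\label{prop.truth}
Let $f:X\to F$ be a chart, let $\nu$ be a valuation on $F$, and give $X$ the valuation $p\mapsto f^{-1}(\nu(p))$. Then $y\vDash\phi$ iff $f(y)\Vdash\phi$, for all $\phi\in\Lan(\tri)$.
\end{proposition}

\begin{proof}
We use induction on $\phi$. By $(\ast)$ and the induction hypothesis, $y\vDash\tri\psi$ iff $\psi$ is constant on $C_f(y)$. By the definition of a chart, this holds iff $f(y)\Vdash\tri\psi$.
\end{proof}

We build charts with the following form of Tarski's dissection lemma, cf.~\cite{MT,GH}. We include a proof of the version we need. An open set is \emph{regular} if it is the interior of its closure. Every point has arbitrarily small regular neighbourhoods.

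\begin{lemma}\label{lem.dissect}
Let $G\subseteq X$ be open and $n\geq1$. There are pairwise disjoint open sets $G_1,\dots,G_n\subseteq G$ such that each point of $E=\cl{G}\setminus\bigcup_iG_i$ is a limit point of $E$ and of every $G_i$.
\end{lemma}

\begin{proof}
Put $H_0=G$. Given the open set $H_t$, let $A_t$ be a maximal subset of $H_t$ whose points are at least $2^{-t}$ apart. For each $a\in A_t$, choose nonempty regular open sets $U_{a,1},\dots,U_{a,n}$ whose closures are pairwise disjoint, lie in $H_t\setminus\{a\}$, and lie within $2^{-t}/3$ of $a$. Remove $A_t$ and all these closures from $H_t$ to obtain $H_{t+1}$. The removed family is locally finite, so $H_{t+1}$ is open. Let $G_i$ be the union of the $U_{a,i}$ over all stages. The sets $A_t$ are pairwise disjoint subsets of $E$.

Let $y\in E$. We show by induction that $y\in\cl{H_t}$. Assume this for $t$. If $y$ is on the boundary of some $U_{a,i}$ with $a\in A_t$, then by regularity $y$ is a limit of points outside $\cl{U_{a,i}}$, and those near $y$ lie in $H_{t+1}$. Otherwise, each small neighbourhood of $y$ meets $H_t$ in an infinite set, from which at most one point is removed. In both cases $y\in\cl{H_{t+1}}$.

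So for each $t$, some $a\in A_t$ lies within $2^{1-t}$ of $y$. These points are distinct, and they and their sets $U_{a,i}$ converge to $y$.
\end{proof}

\begin{definition}
Let $w$ be a point and $z$ a leaf of a pattern $F$. We say that $w$ can be \emph{planted in $z$ at $y$} if for each neighbourhood $U$ of $y$ there is a chart $g:X\to F$ with $g(y)=w$ and $g=z$ outside $U$. The set of such $y$ is $\Pl(F,w,z)$.

A point of $F$ is \emph{flat} if it is not a leaf and sees only leaves. A \emph{wall} is a reflexive point whose other successors are leaves.
\end{definition}

\begin{lemma}\label{lem.basic}
$\Pl(F,w,z)=X$ if $w$ is a leaf, or if $w$ is a flat point or a wall that sees $z$.
\end{lemma}

\begin{proof}
Let $U$ be a neighbourhood of $y$. Start with the constant map $z$ and change its value at $y$ to $w$. If $w$ is a leaf, this is a chart. If $w$ is flat, take in addition a sequence of distinct points of $U\setminus\{y\}$ converging to $y$. Give them values in $R(w)$, using each value infinitely often.

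Let $w$ be a wall that sees $n$ leaves. Apply Lemma~\ref{lem.dissect} to a punctured neighbourhood $G$ of $y$ with $\cl G\subseteq U$. Send $G_1,\dots,G_n$ to these leaves, $E$ to $w$, and $X\setminus\cl G$ to $z$. This is a chart, and $y\in E$.
\end{proof}

The next lemma plants a point once its successors can be planted nearby.

\begin{lemma}\label{lem.assembly}
Let $r$ be a non-leaf of a pattern $F$, and regard $T=R(r)$ as a pattern. Let $z_1,\dots,z_n\in T$ and $z\in F$ be leaves, all seen by one wall $c$ of $F$. Let $V_1,\dots,V_n,D$ be a weak $n$-split at $x$. Call $w\in T$ \emph{available} if $x\in d(V_i\cap\Pl(T,w,z_i))$ for some $i$. Suppose that
\begin{itemize}
\item[(a)] each point of $T$ is available or is seen by an available point;
\item[(b)] $D=\emptyset$, or some flat $s\in T$ sees all of $z_1,\dots,z_n$.
\end{itemize}
Then $x\in\Pl(F,r,z)$.
\end{lemma}

By Lemma~\ref{lem.basic}, the leaves of $T$ are always available. So are the flat points and walls of $T$ that see some $z_i$.

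\begin{proof}
Given a neighbourhood $U_0$ of $x$, choose a neighbourhood $U$ and a regular neighbourhood $N$ of $x$ with
\[
\cl N\subseteq U,\qquad\cl U\subseteq U_0,\qquad\cl N\subseteq\{x\}\cup D\cup V_1\cup\dots\cup V_n.
\]
On $N$, begin with the map $g$ that sends $x$ to $r$, $N\cap V_i$ to $z_i$, and $N\cap D$ to $s$. We modify it twice and then extend it.

First, choose distinct points $y_t\to x$ with $y_t\in N\cap V_{i_t}\cap\Pl(T,w_t,z_{i_t})$, so that each available point occurs infinitely often as $w_t$. Choose pairwise disjoint closed balls $B_t\subseteq N\cap V_{i_t}$ around them, with radii tending to $0$. On $B_t$, replace $g$ by a chart into $T$ that sends $y_t$ to $w_t$ and equals $z_{i_t}$ outside the ball of half the radius. The set $Y=\{x\}\cup\bigcup_tB_t$ is closed.

Second, $N\cap D$ is closed and discrete in $X\setminus\{x\}$. Metrizable spaces are collectionwise normal, so its points have neighbourhoods that form a discrete family in $X\setminus\{x\}$. We may take them inside $N\setminus Y$. In the neighbourhood of each $y\in N\cap D$, choose a sequence of distinct points other than $y$ converging to $y$. Give them new values in $R(s)$, using each value infinitely often. Let $Y'$ consist of $Y$, $N\cap D$ and all these sequences. Then $Y'$ is a closed subset of $X$ included in $N$.

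Now $g$ is a chart on $N$. By (a) we have $C_g(x)=T$, and by (b) we have $C_g(y)=R(s)$ for $y\in N\cap D$. Near a point of $B_t$, the map $g$ agrees with the inserted chart. At any other point of $N\cap V_i$, the value is a leaf and $g=z_i$ on a punctured neighbourhood.

Finally, put $G=U\setminus\cl N$. As $N$ is regular, $X$ is the disjoint union of $N$, $\cl G$ and $X\setminus\cl U$. Apply Lemma~\ref{lem.dissect} to $G$, with one $G_i$ for each leaf seen by $c$. Send each $G_i$ to its leaf, $E$ to $c$, and $X\setminus\cl U$ to $z$. Outside the closed set $Y'$ all values lie in $R(c)$, so $C_g(y)=R(c)$ for $y\in E$. Thus $g$ is the required chart.
\end{proof}

\section{Finite Axiomatizability}\label{sec.finite}

Fix $k\geq1$ and $m\geq2$. We shall show that if $\Log(X)$ is $k$-axiomatizable, then many points of $X$ have $m$ sides.

\subsection{Blocks and their variants}

\begin{definition}
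A \emph{block} is a pattern $F$ with a distinguished non-leaf $r$ (its \emph{root}), wall $c$ and leaf $z\in R(c)$, such that $F=\{r,c\}\cup R(r)$. Put $\Pl(F)=\Pl(F,r,z)$. Let $\Occ(F)$ be the set of $x\in X$ such that some chart from a neighbourhood of $x$ into $F$ sends $x$ to $r$.

Let $\nu$ be a valuation of $p_1,\dots,p_k$ on $F$. A \emph{$\nu$-variant} of $F$ is a block $F'$ with the same points and the same $r,c,z$, such that under $\nu$ each point satisfies the same $\Lan(\tri)$-formulas in $p_1,\dots,p_k$ in both frames.
\end{definition}

\begin{lemma}\label{lem.force}
Suppose that $\Log(X)$ is $k$-axiomatizable. Let $F$ be a block that has, for each $\nu$, a $\nu$-variant $F'$ with $\Pl(F')\neq\emptyset$. Then $\Occ(F)\neq\emptyset$.
\end{lemma}

\begin{proof}
We first show that $F$ validates $\Log(X)$. Consider a substitution instance of a rule of the calculus, and a model on $F$ in which its premises are true everywhere. Let $\nu(p_i)$ be the truth set of the formula substituted for $p_i$. Under $\nu$, the premises of the rule itself are true everywhere in $F$, and so in $F'$. By Prop.~\ref{prop.truth} and soundness on $X$, the conclusion is true on the range of every chart $X\to F'$. One such range contains $r$, and hence includes $R(r)$. Another contains $c$, by Lemma~\ref{lem.basic}. So the conclusion is true everywhere in $F'$, and hence in $F$. The claim follows by induction on derivations.

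Next we use a frame formula in the style of Fine~\cite{Fine}. Take a variable $p_w$ for each $w\in F$, and form $\lambda$ and $\bd$ from these variables. Let $\theta$ say that exactly one $p_w$ is true, that $p_w\to\lambda$ for each leaf $w$, and that
\[
p_w\to\bigwedge_{u\in R(w)}\bd p_u\land\bigwedge_{u\notin R(w)}\neg\bd p_u
\]
for each non-leaf $w$. If each $p_w$ is true just at $w$, then $r\Vdash p_r\land\theta\land\bb\theta$. Hence this formula is also true at some point $x$ of a model on $X$. As $r$ is not a leaf, $\lambda$ is false at $x$. So $\theta$ holds on a neighbourhood of $x$. By Prop.~\ref{prop.diamond}, sending each point of this neighbourhood to the $w$ for which it satisfies $p_w$ defines a chart.
\end{proof}

\subsection{Three constructions}

For $Y\subseteq X$, let $S(Y)$ be the set of points $x$ that have a weak $m$-split $V_1,\dots,V_m,D$ with $x\in d(V_1\cap Y)$. The operator $S$ is monotone, and
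\[
S(\cl Y)=S(Y)\subseteq dY .
\]
Whenever we consider a chart $f$ with $f(x)=r$, we restrict it to a neighbourhood so small that $(\ast)$ holds for $x$ on the whole punctured neighbourhood, which we call $U$. By \emph{the forks} we mean disjoint patterns $L_i=\{b_i,z_i,z_i'\}$, for $2\leq i\leq m$, in which $b_i$ sees the two leaves $z_i$ and $z_i'$. When describing a wall, we list only the leaves it sees.

The first construction makes a given block accumulate at a new root. Let $F$ be a block with root $r_0$, wall $c_0$ and leaf $z_1$. To obtain $F^+$, add new copies of the forks, a point $s$ that sees $z_1,\dots,z_m$, and a root $r$ that sees $F$, the forks and $s$. Then add a wall $c$ that sees $z_1,\dots,z_m$. The distinguished leaf is $z_1$.

\begin{lemma}\label{lem.plus}
$S(\Pl(F))\subseteq\Pl(F^+)$ and $\Occ(F^+)\subseteq S(\Occ(F))$.
\end{lemma}

\begin{proof}
The first inclusion follows from Lemma~\ref{lem.assembly}, since $r_0$, $c_0$, $s$ and all $b_i$ are available.

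For the second, let $f$ be a chart with $f(x)=r$. Put $L_1=F$ and $D=U\cap f^{-1}(s)$. For $y\in U$, the set $C_f(y)$ is $R(f(y))$ or consists of one leaf. It never contains $s$, so $D$ has no limit point in $U$. If $y\in U\setminus D$, then $C_f(y)$ is included in exactly one $L_i$, and we put $y$ into $V_i$. By $(\ast)$, each $V_i$ is open. Points of $U$ with value $b_i$ lie in $V_i$, and those with value $r_0$ lie in $V_1\cap\Occ(F)$. All these values accumulate at $x$. So $x\in S(\Occ(F))$.
\end{proof}

The second construction forces weak splits. It comes from the example in the introduction. Let $Z$ be a set of $m2^k$ leaves. For each $I\subseteq Z$ with $|I|=m-1$, take a point $v_I$ that sees $Z\setminus I$. Add a root $r$ that sees all these points, and a wall $c$ that sees $Z$. Distinguish any leaf, and call this block $A$.

\begin{lemma}\label{lem.A}
$\Occ(A)\subseteq S(X)$. For each $\nu$, there is a $\nu$-variant $A'$ with $\Pl(A')=X$.
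\end{lemma}

\begin{proof}
Let $f$ be a chart with $f(x)=r$, and let $D$ be the set of points of $U$ sent to some $v_I$. Since $C_f(y)\subseteq Z$ for $y\in U$, the set $D$ has no limit point in $U$. The open sets $V_z=\{y\in U\setminus D\mid C_f(y)=\{z\}\}$, for $z\in Z$, partition $U\setminus D$. By $(\ast)$, a point with value $v_I$ has a punctured neighbourhood inside $\bigcup_{z\notin I}V_z$. So for each $I$, some $V_z$ with $z\notin I$ accumulates at $x$. Hence at least $m$ of the $V_z$ accumulate at $x$. Choose $m$ of them and merge the others into the first. This gives a weak $m$-split.

Under $\nu$, some $m$ leaves have the same colour, and so satisfy the same formulas. Every $v_I$ sees one of them. Fix one, $z_1$, and add an arrow from every $v_I$ to $z_1$. This gives a $\nu$-variant $A'$. Now apply Lemma~\ref{lem.assembly} to a $1$-split at any point of $X$.
\end{proof}

The third construction forces an additional side. Let $1\leq j<m$, and let $Z$ be a set of $2j\cdot2^k$ leaves. A \emph{matching} is a set of $j$ pairwise disjoint two-element subsets of $Z$. The block $B_j$ consists of $Z$, the forks, and
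\begin{itemize}
\item for each two-element set $e\subseteq Z$, a point $a_e$ that sees $e$;
\item for each matching $\mu$, a point $v_\mu$ with $R(v_\mu)=\{a_e\mid e\in\mu\}\cup\bigcup\mu\cup\{z_2,\dots,z_m\}$;
\item a wall $c'$ that sees $Z$;
\item a root $r$ that sees all points listed so far;
\item the distinguished wall $c$, which sees $Z\cup\{z_2,\dots,z_m\}$.
\end{itemize}
The distinguished leaf is any member of $Z$.

\begin{lemma}\label{lem.B}
$\Occ(B_j)\subseteq\cl{P_{j+1}}$. For each $\nu$, there is a $\nu$-variant $B_j'$ with $S(P_j)\subseteq\Pl(B_j')$.
\end{lemma}

\begin{proof}
Let $f$ be a chart with $f(x)=r$, and suppose that $x\notin\cl{P_{j+1}}$. We may assume that $U\cap P_{j+1}=\emptyset$. Let $L_1$ consist of $Z$, $c'$ and all $a_e$, and let $D$ be the set of points of $U$ sent to some $v_\mu$. As in Lemma~\ref{lem.plus}, the sets
\[
V_i=\{y\in U\setminus D\mid C_f(y)\subseteq L_i\}\qquad(1\leq i\leq m)
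\]
are open and partition $U\setminus D$. They accumulate at $x$, because the values $c',b_2,\dots,b_m$ do.

Let $y\in D$ and $f(y)=v_\mu$. Each $y'\neq y$ near $y$ lies in $U\setminus D$, and $C_f(y')$ is a member of $\mu$ or consists of one leaf seen by $v_\mu$. So $C_f(y')$ is included in exactly one of the $j+1$ sets $e\in\mu$ and $\{z_2,\dots,z_m\}$. By $(\ast)$, this divides a punctured neighbourhood of $y$ into $j+1$ open sets. The first $j$ accumulate at $y$, because the values $a_e$ do. Since $y\notin P_{j+1}$, the last does not. Hence some punctured neighbourhood of $y$ lies in $V_1$.

Thus $V_1\cup D$ is open, and $V_1\cup D,V_2,\dots,V_m$ form an $m$-split at $x$. So $x\in P_m\subseteq P_{j+1}$, a contradiction.

Under $\nu$, some $2j$ members of $Z$ have the same colour. Arrange them into a matching $\mu_0$, and delete the arrows leaving $a_e$ for each $e\in\mu_0$. The two successors of such an $a_e$ satisfied the same formulas, so this gives a $\nu$-variant $B_j'$. In it, $v_{\mu_0}$ is flat. Choose $z_1\in\bigcup\mu_0$, and let $T$ be the subpattern $R(r)$ of $B_j'$.

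We have $P_j\subseteq\Pl(T,v_\mu,z_1)$ for every matching $\mu$. To see this, apply Lemma~\ref{lem.assembly} to $v_\mu$ in $T$, with a $j$-split, one leaf from each $e\in\mu$, and the wall $c'$. Each successor of $v_\mu$ is a leaf or a flat point that sees a chosen leaf, so it is available.

Now let $x\in S(P_j)$. Apply Lemma~\ref{lem.assembly} to $r$ in $B_j'$, with a weak $m$-split witnessing this, the leaves $z_1,\dots,z_m$, the wall $c$, and $s=v_{\mu_0}$. All $v_\mu$, all $b_i$ and $c'$ are available, and every other point of $T$ is seen by one of them. So $x\in\Pl(B_j')$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm.main}
Let $X$ be a nonempty crowded metrizable space. If $\Log(X)$ is $k$-axiomatizable for some $k$, then $d^{\,l}P_m\neq\emptyset$ for all $m\geq2$ and $l\geq0$.
\end{theorem}

\begin{proof}
Fix $k$ and $m$. Write $F^{+l}$ for the result of applying $(\cdot)^+$ to a block $F$ exactly $l$ times. Lemma~\ref{lem.plus} and the monotonicity of $S$ give
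\[
S^l(\Pl(F))\subseteq\Pl(F^{+l}),\qquad\Occ(F^{+l})\subseteq S^l(\Occ(F)).
\]
Let $\nu$ be a valuation on $F^{+l}$, and let $F'$ be a variant of $F$ for the restriction of $\nu$. Then $(F')^{+l}$ is a $\nu$-variant of $F^{+l}$, because $F$ is a generated subframe and the added points keep their successors.

We prove by induction on $j$, for $1\leq j\leq m$, that $S^l(P_j)\neq\emptyset$ for all $l$.

For $j=1$ we have $P_1=X\neq\emptyset$, and we use induction on $l$. Suppose that $S^l(X)\neq\emptyset$. By Lemma~\ref{lem.A}, the block $A^{+l}$ has for each $\nu$ a $\nu$-variant with $\Pl((A')^{+l})\supseteq S^l(X)$. So Lemma~\ref{lem.force} gives
\[
\emptyset\neq\Occ(A^{+l})\subseteq S^l(\Occ(A))\subseteq S^{l+1}(X).
\]

Suppose that the claim holds for some $j<m$, and let $l\geq0$. By Lemma~\ref{lem.B}, the block $B_j^{+l}$ has for each $\nu$ a $\nu$-variant with $\Pl((B_j')^{+l})\supseteq S^{l+1}(P_j)\neq\emptyset$. So Lemma~\ref{lem.force} gives
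\[
\emptyset\neq\Occ(B_j^{+l})\subseteq S^l(\Occ(B_j))\subseteq S^l(\cl{P_{j+1}}).
\]
Hence $S^l(P_{j+1})\neq\emptyset$.

Finally, $S^l(P_m)\subseteq d^{\,l}P_m$.
\end{proof}

\begin{corollary}\label{coro.examples}
Let $X$ be a nonempty crowded metrizable space. In each of the following cases, $\Log(X)$ is not $k$-axiomatizable for any $k$, and hence not finitely axiomatizable.
\begin{itemize}
\item[(1)] For some $m$, no point of $X$ has $m$ sides. This includes all $\R^n$ with $n\geq1$, all metrizable manifolds of positive dimension, and all nonzero real normed spaces.
\item[(2)] $X$ is the polyhedron of a locally finite simplicial complex.
\end{itemize}
\end{corollary}

\begin{proof}
For (1), take $l=0$. In the examples, each point has arbitrarily small punctured neighbourhoods with at most two components, so $P_3=\emptyset$. In (2), the same is true of every point that is not a vertex. The set of vertices has no limit point, so $dP_3=\emptyset$.
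\end{proof}

\begin{corollary}
Let $n\geq1$. Among the languages given by nonempty subsets of $\{\Box,\Delta,\boxdot,\tri\}$, the only one in which the logic of $\R^n$ is not finitely axiomatizable is $\Lan(\tri)$.
\end{corollary}

\begin{proof}
By Prop.~\ref{prop.expr}, each of the other languages is definitionally equivalent over $\R^n$ to $\Lan(\Box)$ or $\Lan(\boxdot)$. Its logic is thus a definitional variant of $\mathbf{S4}$, $\mathbf{KD4G}_1$ or $\mathbf{KD4G}_2$.
\end{proof}

\subsection{Homogeneous spaces}

A space is \emph{homogeneous} if its homeomorphisms act transitively on it. For locally compact spaces of this kind, Prop.~\ref{prop.zero} and Thm.~\ref{thm.main} together settle every case. The counting argument below is modelled on the classical ones for local separating points~\cite{Why}.

\begin{theorem}\label{thm.dichotomy}
Let $X$ be a nonempty crowded metrizable space that is homogeneous and locally compact. If $X$ is zero-dimensional, then $\Log(X)$ is axiomatized by $\Kfour$. Otherwise $\Log(X)$ is not $k$-axiomatizable for any $k$.
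\end{theorem}

\begin{proof}
If $X$ is zero-dimensional, it has a nonempty compact open subspace, and Prop.~\ref{prop.zero} applies. Suppose that it is not. By Coro.~\ref{coro.examples}, it suffices to show that $P_3=\emptyset$.

Some nonempty open set $G$ includes no nonempty clopen subset of $X$. Otherwise, for each $n$, the clopen sets of diameter less than $1/n$ would have dense union. By Baire's theorem, some point would then have a base of clopen neighbourhoods, and by homogeneity every point would. We may assume that $\cl G$ is compact. Then $G$ has a countable base, and $G$ is uncountable by Baire's theorem.

Suppose that $P_3\neq\emptyset$, so that $P_3=X$. For each $x\in G$, choose a $3$-split $V^x_1,V^x_2,V^x_3$ and a basic neighbourhood $B$ of $x$ with $\cl B\subseteq G\cap(\{x\}\cup\bigcup_iV^x_i)$. The set $K^x_i=(\cl B\cap V^x_i)\cup\{x\}$ is compact, and $x$ is not isolated in it.

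The component of $x$ in $K^x_i$ is not $\{x\}$. Otherwise, by compactness, $x$ would have relatively clopen neighbourhoods $H'\subsetneq H\subseteq B$ in $K^x_i$. Then $H\setminus H'$ would be a nonempty compact open subset of $B\cap V^x_i$, contrary to the choice of $G$. So we can choose a basic open set $O_i\subseteq V^x_i$ that meets this component.

There are countably many tuples $(B,O_1,O_2,O_3)$, so two distinct points $x,y\in G$ receive the same one. Choose $i$ with $y\notin V^x_i$ and $x\notin V^y_i$. Then
\[
K^x_i\cap K^y_i=\cl B\cap V^x_i\cap V^y_i .
\]
This set is closed and open in $\cl B$, includes $\cl B\cap O_i$, and omits $x$. It therefore disconnects the component of $x$ in $K^x_i$, a contradiction.
\end{proof}

\section{Conclusion and Future Work}\label{sec.conclusion}

Read spatially, strong contingency expresses the absence of a limit. We axiomatized its logic for the real line and for all crowded metrizable spaces without local cut points. We also showed that a crowded metrizable space can have a finitely axiomatizable logic only if it has points with arbitrarily many sides. So the rationals and the Cantor space have the contingency logic of transitive frames, while each Euclidean space needs axioms in infinitely many variables.

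Three questions are left open. First, is there a crowded metrizable space whose logic is finitely axiomatizable and different from $\Kfour$? By Thm.~\ref{thm.dichotomy}, it cannot be both homogeneous and locally compact. Second, Def.~\ref{def.calculus} requires rules to preserve truth in each model. We do not know whether $\Log(\R^n)$ has a finite calculus whose rules merely preserve validity. Third, the formulas $A_{k,n}$ are large, and it would be useful to replace them by a simpler complete family.

\begin{thebibliography}{99}

\bibitem{Agnew}
G.~Agnew, U.~Gutierrez-Hougardy, J.~Harding, I.~Shapirovsky, and J.~West.
\newblock On distance logics of Euclidean spaces.
\newblock arXiv:2501.04884, 2025.

\bibitem{Fan}
J.~Fan.
\newblock A logic of strong contingency.
\newblock arXiv:2611.29182, 2026.

\bibitem{FWD}
J.~Fan, Y.~Wang, and H.~van Ditmarsch.
\newblock Contingency and knowing whether.
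\newblock {\em The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{Fine}
K.~Fine.
\newblock An ascending chain of S4 logics.
\newblock {\em Theoria}, 40:110--116, 1974.

\bibitem{GH}
R.~Goldblatt and I.~Hodkinson.
\newblock Spatial logic of tangled closure operators and modal mu-calculus.
\newblock {\em Annals of Pure and Applied Logic}, 168(5):1032--1090, 2017.
\newblock Extended version: arXiv:1603.01766.

\bibitem{HKKM}
C.~Hampson, S.~Kikot, A.~Kurucz, and S.~Marcelino.
\newblock Non-finitely axiomatisable modal product logics with infinite canonical axiomatisations.
\newblock arXiv:1905.09536, 2019.

\bibitem{Hum}
L.~Humberstone.
\newblock The logic of non-contingency.
\newblock {\em Notre Dame Journal of Formal Logic}, 36(2):214--229, 1995.

\bibitem{Kud}
A.~Kudinov.
\newblock Topological modal logic of $\R$ with inequality.
\newblock {\em Russian Mathematical Surveys}, 63(1):163--165, 2008.

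\bibitem{KS}
A.~Kudinov and V.~Shehtman.
\newblock Derivational modal logics with the difference modality.
\newblock In {\em Leo Esakia on Duality in Modal and Intuitionistic Logics}, pages 291--334. Springer, 2014.

\bibitem{Kuhn}
S.~Kuhn.
\newblock Minimal non-contingency logic.
\newblock {\em Notre Dame Journal of Formal Logic}, 36(2):230--234, 1995.

\bibitem{LB}
J.~Lucero-Bryan.
\newblock The d-logic of the real line.
\newblock {\em Journal of Logic and Computation}, 23(1):121--156, 2013.

\bibitem{MT}
J.~C.~C. McKinsey and A.~Tarski.
\newblock The algebra of topology.
\newblock {\em Annals of Mathematics}, 45:141--191, 1944.

\bibitem{MR}
H.~Montgomery and R.~Routley.
\newblock Contingency and non-contingency bases for normal modal logics.
\newblock {\em Logique et Analyse}, 9:318--328, 1966.

\bibitem{Sheh}
V.~Shehtman.
\newblock Derived sets in Euclidean spaces and modal logic.
\newblock ITLI Prepublication Series X-90-05, University of Amsterdam, 1990.

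\bibitem{Stein}
C.~Steinsvold.
\newblock A note on logics of ignorance and borders.
\newblock {\em Notre Dame Journal of Formal Logic}, 49(4):385--392, 2008.

\bibitem{Why}
G.~T. Whyburn.
\newblock {\em Analytic Topology}.
\newblock American Mathematical Society, 1942.

\end{thebibliography}

\end{document}
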